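# A Short Proof of Gaussian Sharp Mean Estimation in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper [2] proves that, in fixed dimension $d$, the mean of any distribution with finite unknown covariance can be estimated within $1+O_d(\log L/L+L/n)$ times the Gaussian confidence radius, where $L=\log(1/\delta)$. We give a short elementary proof of this theorem, with the same remainder and explicit constants. The estimator recenters the data at a median of means and takes one weighted average, with weights $1/(1+x^\top Ax)$ for a matrix $A$ fitted to the sample. The analysis combines a volume argument with one scalar inequality, which is proved by completing two squares. The estimator can be computed with $n^{O(d^2)}$ arithmetic operations and comparisons, improving the bound $n^{O(d^5)}$ of [2].

## 1 INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a Borel distribution $P$ on $\mathbb R^d$ with mean $\mu$ and finite covariance $\Sigma$. For a failure probability $\delta\in(0,1)$, write

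$$L=\log(1/\delta),\qquad \sigma^2=\|\Sigma\|_{\rm op},\qquad \mathcal Q_\delta(\Sigma)=\inf\{r\ge0:\ \mathbb P_{Z\sim\mathcal N(0,\Sigma)}(\|Z\|>r)\le\delta\}.$$

When $P$ is Gaussian, the sample mean has confidence radius $\mathcal Q_\delta(\Sigma)/\sqrt n$. This is asymptotic to $\sigma\sqrt{2L/n}$ when $d$ is fixed and $L\to\infty$. The main theorem of [2] says that, if also $L/n\to0$, one estimator attains this radius to first order for every $P$, without knowing $\Sigma$.

The difficulty for $d\ge2$ is geometric. Sharp estimates of the projections of $\mu$ need not be the projections of a single vector, and reconciling them by an enclosing ball can cost Jung's factor $\sqrt{2d/(d+1)}$ [7]. The proof in [2] avoids this loss by showing that an infinite family of balls has a common point. It uses a relative entropy duality, a lower bound on the multivariate Chernoff divergence obtained from nested matrix geometric means, Gaussian smoothing, and Helly's theorem. It is natural to ask: *can one write down a single weighted average and check directly that it is sharp in every direction?*

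We show that one can. Our weights do not depend on a direction, so there are no projections to reconcile. The direction of the error enters only the analysis, through the choice of one quadratic polynomial.

### 1.1 Main results

Throughout, $p=(d+1)(d+2)/2\ge3$ is the dimension of the space of polynomials of degree at most two on $\mathbb R^d$.

**Theorem 1 (Gaussian sharp mean estimation).** *Let $d\ge1$, and suppose that $L\ge32$, $L\ge 3p\log L$ and $n\ge16L$. There is a Borel function $\hat\mu$ of the sample, determined by $d$, $n$ and $\delta$, such that every Borel distribution on $\mathbb R^d$ with mean $\mu$ and finite covariance $\Sigma\succeq0$ satisfies*

$$\mathbb P\left\{\|\hat\mu-\mu\|>\left[1+2p\,\frac{\log L}{L}+64d\,\frac Ln\right]\frac{\mathcal Q_\delta(\Sigma)}{\sqrt n}\right\}\le\delta .$$

This is Theorem 1 of [2], with $C_d=\max\{2p,64d\}$, $c_d=1/16$, and any $L_d\ge32$ such that $L_d/\log L_d\ge3p$. Singular and ill-conditioned covariances are included. The new estimator also gives a better exponent in Theorem 2 of [2].

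**Theorem 2 (Computational complexity).** *For fixed $d$, the estimator in Theorem 1 can be computed with $n^{O(d^2)}$ arithmetic operations and comparisons.*

The model of computation is that of [2] and is recalled in Section 5.

### 1.2 Related work

Lugosi and Mendelson [11] found the optimal radius under finite covariance up to a universal factor. On the line, Catoni [5] obtained the sharp constant for known variance, by bounding an influence function by the logarithm of a quadratic. Lee and Valiant [9] removed the knowledge of the variance. Their estimator recenters at a median of means and discards a total weight of $L/3$. We take both features from them. In place of their mesh over scales and their case analysis, we use one inequality that holds at all scales. Their later work [10] treats the opposite regime, in which the trace of $\Sigma$ dominates the error.

For $d\ge2$ and a known covariance bound, Gupta, Hopkins and Price [7] improved Jung's factor by a constant. Rubtsov [14] gives computer-assisted finite-sample bounds for a radially weighted mean, also through products of quadratic factors. His limiting constants for that estimator exceed one when $d\ge2$. He reports that an earlier version of his paper reaches the limiting constant one with a different estimator, even for $d=o(L)$. He also reports that Lee has announced a sharp estimator in small fixed dimension, in joint work with Mathashery, Valiant and Wang. We know these two results only from the description in [14], which states no remainder term, and we have not seen their proofs. The only proof of Theorem 1 for $d\ge2$ that we have seen is the one in [2].

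From [2] we take the idea of controlling the log-likelihoods of all quadratics at once, at a cost $O_d(\log L)$ independent of $n$. Our Lemma 2.1 is a localized variant of Lemma 2.4 there, whose proof uses Hellinger coverings and John's theorem. We use instead the shrinking argument of Blum and Kalai [4] for universal portfolios. Such mixture bounds were applied to heavy-tailed likelihoods by Agrawal, Juneja and Koolen [1], at a cost of order $\log n$.

Reciprocal weights are classical in empirical likelihood [13]. Reciprocals of quadratics, with the optimality condition used in our Lemma 4.1, occur in the duality proof of [2]. Reweighting a sample to control its top eigenvalue is standard in robust estimation; see [8]. Finally, the case $q=0$ of Lemma 3.1 is the inequality behind Delyon's self-normalized bound [6, Proposition 12], which Wang and Ramdas [15] applied to heavy-tailed means.

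To our knowledge, the estimator and Lemma 3.1 for $q>0$ are new. The proof of Theorem 1 uses no result from the papers above.

### 1.3 Construction outline

Fix a threshold $T=L+O_d(\log L)$. Given any center $m$, we form a weighted average $\hat\mu(m)$ that discards total weight $T/3$. We prove that, on one event of high probability,

$$\|\hat\mu(m)-\mu\|^2\le\frac{2T}{n}\left(\sigma^2+\|m-\mu\|^2\right)\qquad\text{for every }m\in\mathbb R^d. \tag{1}$$

To do so, we bound $\sum_i\log f(X_i)$ from both sides for a suitable quadratic $f$. The upper bound, in Section 2, involves $\mu$. The lower bound, in Section 3, involves $\hat\mu(m)$. Section 4 compares the two and then takes for $m$ a crude estimate from the same sample. Section 5 proves Theorem 2. The two bounds are proved in Appendices A and B.

## 2 A MAXIMAL INEQUALITY FOR QUADRATIC LIKELIHOODS

Write $Pf=\int f\,dP$. If $f$ depends on the sample, this integral is taken with the sample held fixed.

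**Lemma 2.1 (Localized maximal inequality).** *Let $T\ge1$. There is an event $\mathcal E$ of probability at least $1-6(8T)^pe^{-T}$ on which*

$$\sum_{i=1}^n\log f(X_i)\le n(Pf-1)+T \tag{2}$$

*holds simultaneously for all polynomials $f$ of degree at most two that satisfy*

$$f\ge\tfrac14,\qquad nP\left(f+1/f-2\right)\le6T. \tag{3}$$

For a single $f$, this follows from Markov's inequality. Condition (3) also controls the lower tail of the sum, and that makes the cost of uniformity independent of $n$. The proof is in Appendix A.

## 3 A SCALAR LOWER BOUND FOR THE LOGARITHM

**Lemma 3.1 (Weighted logarithmic inequality).** *For all $y,\theta\in\mathbb R$ and $q\ge0$,*

$$\log\left(1+y+\frac{y^2}{3}+\theta^2q\right)\ \ge\ \frac1{1+q}\left(y-\frac{y^2}{6}-\frac{3-6\theta+\theta^2}{2}\,q\right).$$

The proof is in Appendix B. In the application, $y$ is a projection of a centered observation and $1/(1+q)$ is its weight. The lemma assumes no relation between $y$ and $q$, so the same weights serve every direction. The free parameter $\theta$ absorbs any mismatch between the fitted scale and the unknown variance.

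## 4 THE ESTIMATOR AND STATISTICAL GUARANTEE

**Lemma 4.1 (Existence and measurability of the weights).** *Let $T>0$, and suppose that more than $T/3$ of the vectors $x_1,\dots,x_n\in\mathbb R^d$ are nonzero. There is a matrix $A\succeq0$ with $\alpha=\operatorname{tr}A>0$ such that the numbers $q_i=x_i^\top Ax_i$ and $w_i=1/(1+q_i)$ satisfy*

$$\sum_i w_iq_i=\frac T3,\qquad \alpha\sum_i w_ix_ix_i^\top\preceq\frac T3\,I_d. \tag{4}$$

*The weights $w_i$ can be taken to be Borel functions of $x=(x_1,\dots,x_n)$.*

*Proof.* For $\alpha\ge0$, let $B$ maximize $\sum_i\log(1+\alpha x_i^\top Bx_i)$ over the compact convex set $\{B\succeq0:\operatorname{tr}B=1\}$, and put $A=\alpha B$. By strict concavity of the logarithm, the $q_i$ do not depend on the choice of maximizer. Since limits of maximizers are maximizers, the $q_i$ are continuous in $(\alpha,x)$.

For a unit vector $u$, the derivative of the objective at $B$ in the direction $uu^\top-B$ is $\sum_iw_i[\alpha(u^\top x_i)^2-q_i]$, and it cannot be positive. Hence

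$$\alpha\sum_iw_ix_ix_i^\top\preceq k(\alpha)I_d,\qquad k(\alpha):=\sum_iw_iq_i=\sum_i(1-w_i).$$

In particular $\alpha w_i\|x_i\|^2\le n$, so $w_i\to0$ as $\alpha\to\infty$ whenever $x_i\ne0$. Thus $k$ is continuous, $k(0)=0$, and $k(\alpha)>T/3$ for large $\alpha$. The smallest root $\hat\alpha$ of $k(\alpha)=T/3$ gives (4). The set $\{x:\hat\alpha\le a\}=\{x:\max_{[0,a]}k\ge T/3\}$ is closed for every $a\ge0$, so $\hat\alpha$ and the weights are Borel. $\square$

For a center $m\in\mathbb R^d$, apply the lemma to $x_i=X_i-m$ and set

$$\hat\mu(m)=m+\frac1n\sum_{i=1}^nw_i(X_i-m).$$

If at most $T/3$ observations differ from $m$, set $\hat\mu(m)=m$ instead.

Under the assumptions of Theorem 1, fix any integer $T$ with

$$L+2p\log L\le T\le L+3p\log L. \tag{5}$$

Then $T\le2L$ and $8T\le n$. Form $8T$ disjoint blocks of $N=\lfloor n/(8T)\rfloor$ observations each. Let $m_0$ be the coordinatewise lower median of the block averages, that is, the usual median of means [12]. The estimator is

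$$\hat\mu=\hat\mu(m_0).$$

It is Borel measurable by Lemma 4.1.

### 4.1 Proof of Theorem 1

*Proof.* If $\Sigma=0$, then $\hat\mu=m_0=\mu$ almost surely, so assume $\sigma>0$. Steps 1–3 prove (1) on the event $\mathcal E$ of Lemma 2.1. Fix a sample in $\mathcal E$ and a center $m$, and put $v=\sigma^2+\|m-\mu\|^2>0$. Then

$$\int(x-m)(x-m)^\top dP(x)=\Sigma+(\mu-m)(\mu-m)^\top\preceq vI_d.$$

**1. The test polynomials.** Let $b\in\mathbb R^d$, $\theta\in\mathbb R$ and $A\succeq0$ satisfy

$$R:=nv\left(\frac{\|b\|^2}{3}+\theta^2\operatorname{tr}A\right)\le\frac{3T}2 .$$

Define

$$y(x)=b^\top(x-m),\qquad q(x)=(x-m)^\top A(x-m),\qquad f=1+y+\frac{y^2}3+\theta^2q .$$

The second moment bound gives $nP(y^2/3+\theta^2q)\le R$. We have $f\ge1+y+y^2/3\ge1/4$. The identity

$$(1+y+y^2/3)(1-y+y^2)=1+y^2(1+y)^2/3$$

shows that $1/f\le1-y+y^2$. Therefore

$$nP(f+1/f-2)\le nP(4y^2/3+\theta^2q)\le4R\le6T.$$

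So $f$ satisfies (3), and (2) yields

$$\sum_i\log f(X_i)\le n\,b^\top(\mu-m)+R+T. \tag{6}$$

In the next two steps, $b$ points in the direction of $\hat\mu(m)-\mu$, so only its length needs to be specified. If that vector is zero, there is nothing to prove.

**2. The weighted average.** Suppose that more than $T/3$ observations differ from $m$. Take $A$ and $\alpha$ from Lemma 4.1, and choose

$$\theta=\frac{3T}{T+6\alpha nv}\in(0,3),\qquad \|b\|^2=3\alpha\theta(3-\theta).$$

The definition of $\theta$ says that $(3-\theta)T=6\alpha\theta nv$. Hence

$$R=3\alpha\theta nv=\frac{(3-\theta)T}{2}\le\frac{3T}2,$$

and (6) applies. For a lower bound, sum Lemma 3.1 over the observations and use both parts of (4):

$$\begin{aligned}\sum_i\log f(X_i)&\ge\sum_iw_i\,b^\top x_i-\frac16\sum_iw_i(b^\top x_i)^2-\frac{3-6\theta+\theta^2}{2}\sum_iw_iq_i\\
&\ge n\,b^\top(\hat\mu(m)-m)-\frac T6\,\theta(3-\theta)-\frac T6\,(3-6\theta+\theta^2)\\
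&=n\,b^\top(\hat\mu(m)-m)-\frac{(1-\theta)T}{2}.\end{aligned}$$

Comparison with (6) gives

$$n\|b\|\,\|\hat\mu(m)-\mu\|\le\frac{(1-\theta)T}2+\frac{(3-\theta)T}2+T=(3-\theta)T.$$

Squaring, we obtain (1):

$$\|\hat\mu(m)-\mu\|^2\le\frac{(3-\theta)T^2}{3\alpha\theta n^2}=\frac{2Tv}{n}.$$

**3. Nearly constant samples.** Suppose that at most $T/3$ observations differ from $m$, so that $\hat\mu(m)=m$. Choose $A=0$ and $\|b\|^2=9T/(2nv)$, which gives $R=3T/2$. We have $\log f(m)=0$, and $\log f\ge-\log4>-3/2$ everywhere. The left side of (6) is therefore at least $-T/2$. Thus $n\|b\|\,\|m-\mu\|\le3T$, and squaring again gives (1).

**4. The initial center.** By Chebyshev's inequality, a given coordinate of a given block average has error greater than $2\sigma/\sqrt N$ with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half of the $8T$ blocks with probability at most $e^{-T}$. Since $N\ge n/(16T)\ge n/(32L)$, a union bound over the coordinates gives

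$$\|m_0-\mu\|^2\le\frac{4d\sigma^2}{N}\le128d\sigma^2\,\frac Ln$$

with probability at least $1-de^{-T}$. Because (1) holds for all $m$ at once, we may take $m=m_0$ and obtain

$$\|\hat\mu-\mu\|^2\le\frac{2T\sigma^2}{n}\left(1+128d\,\frac Ln\right). \tag{7}$$

By (5), $T\le 2L$, $L\ge32$ and $p\ge3$, the probability that (7) fails is at most

$$\left[6(8T)^p+d\right]e^{-T}\le7(16L)^pL^{-2p}\,\delta=7(16/L)^p\,\delta\le\delta .$$

**5. Comparison with the Gaussian radius.** Let $G$ be standard normal with density $\varphi$, and put $z=\sqrt{2(L-\log L)}\ge1$. The classical bound $\mathbb P(G>z)\ge z\varphi(z)/(1+z^2)$ gives

$$\mathbb P(|G|>z)\ge\frac{\varphi(z)}z\ge\delta\sqrt{\frac L{4\pi}}>\delta .$$

The projection of $Z\sim\mathcal N(0,\Sigma)$ on a top eigenvector of $\Sigma$ is distributed as $\sigma G$. Hence $\mathcal Q_\delta(\Sigma)^2\ge2\sigma^2(L-\log L)$. Since $\log L\le L/9$, (5) gives

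$$\frac{T}{L-\log L}\le1+\frac98(3p+1)\frac{\log L}L\le1+4p\,\frac{\log L}{L}.$$

Thus (7) implies

$$\|\hat\mu-\mu\|^2\le\left(1+4p\,\frac{\log L}L\right)\left(1+128d\,\frac Ln\right)\frac{\mathcal Q_\delta(\Sigma)^2}{n}.$$

Taking square roots and applying the arithmetic–geometric mean inequality to the first two factors proves the theorem. $\square$

## 5 POLYNOMIAL-TIME COMPUTATION

As in [2], exact arithmetic operations and comparisons have unit cost. The output is a real univariate representation, which gives the coordinates as rational functions of a specified real root of a polynomial.

We use one standard result [3, Chapter 13]. Suppose that a nonempty subset of $\mathbb R^k$ is defined by sign conditions on $s$ polynomials of degree at most $D$, where $D\ge2$. Then a real univariate representation of one of its points can be computed in $(sD)^{O(k)}$ operations.

### 5.1 Uniqueness of the weights

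**Lemma 5.1.** *All matrices $A\succeq0$ that satisfy (4) give the same weights.*

*Proof.* For $a\in\mathbb R$ and $B\succeq0$ of trace one, put

$$\Psi(a,B)=\sum_i\log(1+e^ax_i^\top Bx_i)-aT/3.$$

Let $A=e^aB$ satisfy (4). The equality in (4) says that $a$ minimizes the strictly convex function $\Psi(\cdot,B)$. The matrix inequality then says that $B$ maximizes the concave function $\Psi(a,\cdot)$. If $e^{a'}B'$ is another solution, it follows that

$$\Psi(a,B)\le\Psi(a',B)\le\Psi(a',B')\le\Psi(a,B')\le\Psi(a,B).$$

Equality holds throughout, so $a=a'$. The proof of Lemma 4.1 shows that all maximizers at a given trace have the same weights. $\square$

### 5.2 Proof of Theorem 2

*Proof.* We first find an admissible $T$. If $0\le\log z\le n-1$, the least integer $j\ge0$ with $(1+1/n)^j\ge z$ satisfies $\log z\le j/n\le\log z+1$. Apply this to $z=1/\delta$ to obtain $L'\in[L,L+1]$. Then apply it to $z=(L')^{2p}/\delta$ and round $j/n$ up. The resulting integer lies between $L+2p\log L$ and $L+2p\log L+3$, so it satisfies (5). Computing this integer and $m_0$ takes $O_d(n^2)$ operations.

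If at most $T/3$ observations differ from $m_0$, return $m_0$. Otherwise, by Lemma 5.1, it suffices to find any $A\succeq0$ satisfying (4). Multiply (4) by the positive quantity $\prod_i(1+q_i)$, and express both semidefinite constraints through principal minors. This gives at most $2^{d+1}$ polynomial conditions, of degree at most $dn$, in $d(d+1)/2$ variables. They have a solution by Lemma 4.1. Forming the polynomials, finding a solution, and substituting it into the rational function $\hat\mu(m_0)$ each take $n^{O(d^2)}$ operations. $\square$

## 6 CONCLUSION

In fixed dimension, one reweighting of the sample attains the Gaussian confidence radius to first order under finite unknown covariance. The sharp constant comes from Lemma 3.1 and the two conditions (4), and that part of the argument does not involve $d$. The dimension enters only through the initial center and the factor $(8T)^p$ in Lemma 2.1. As a result, the relative error in Theorem 1 also vanishes for growing $d$, provided that $d^2\log L=o(L)$ and $dL=o(n)$. We have not determined whether the same estimator remains sharp throughout the range $d=o(L)$.

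## A PROOF OF THE MAXIMAL INEQUALITY

*Proof of Lemma 2.1.* Let $S$ be the support of $P$. Almost surely all observations lie in $S$. The restrictions to $S$ of polynomials of degree at most two form a space of dimension at most $p$. On this space $P|f|$ is a norm, because a continuous function that vanishes almost surely vanishes on $S$.

Let $\mathcal F$ consist of the elements of this space that satisfy (3) on $S$. This set is convex, is closed by Fatou's lemma, and contains the constants near $1$. It is bounded because $P|f|=Pf\le2+6T/n$. Let $\pi$ be normalized Lebesgue measure on $\mathcal F$ within its affine hull.

The random function

$$F(f)=\sum_i\log f(X_i)-n(Pf-1)$$

is concave and continuous on $\mathcal F$. For fixed $f\in\mathcal F$, independence and the inequality $z\le e^{z-1}$ give

$$\mathbb Ee^{F(f)}=(Pf)^ne^{-n(Pf-1)}\le1,\qquad \mathbb Ee^{-F(f)}=\big(P(1/f)\big)^ne^{n(Pf-1)}\le e^{nP(f+1/f-2)}\le e^{6T}.$$

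Put $t=T-1-p\log(8T)\le T$. By Tonelli's theorem and Markov's inequality, the event $\mathcal E$ on which all $X_i\in S$ and

$$\int e^{F}\,d\pi\le e^{t},\qquad\int e^{-F}\,d\pi\le e^{t+6T}$$

fails with probability at most $2e^{-t}\le6(8T)^pe^{-T}$. On $\mathcal E$, Jensen's inequality gives $\int F\,d\pi\ge-7T$.

Fix a sample in $\mathcal E$ and any $f\in\mathcal F$, and put $\varepsilon=1/(8T)$. The map $g\mapsto(1-\varepsilon)f+\varepsilon g$ sends $\mathcal F$ into itself and multiplies volume by $\varepsilon^{\dim\mathcal F}\ge\varepsilon^p$. By concavity of $F$ and Jensen's inequality,

$$e^t\ \ge\ \varepsilon^p\int e^{F((1-\varepsilon)f+\varepsilon g)}\,d\pi(g)\ \ge\ \varepsilon^p\exp\left\{(1-\varepsilon)F(f)+\varepsilon\int F\,d\pi\right\}.$$

Taking logarithms gives

$$(1-\varepsilon)F(f)\le t+p\log(8T)+\frac78=T-\frac18=(1-\varepsilon)T.$$

Hence $F(f)\le T$, which is (2). $\square$

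## B PROOF OF THE SCALAR INEQUALITY

*Proof of Lemma 3.1.* Put $f=1+y+y^2/3+\theta^2q$ and $\ell=\log f$. Since $f\ge1/4>e^{-3/2}$, we have $2\ell+3>0$. The claim is that

$$\Delta:=\left(\ell-y+\frac{y^2}6\right)+q\left(\ell+\frac{3-6\theta+\theta^2}2\right)\ge0 .$$

Completing the squares in $y$ and in $\theta$ gives the polynomial identities

$$\begin{aligned}(2\ell+3)\left(\ell-y+\frac{y^2}6\right)&=\frac32(y-\ell)^2+3+2\ell+\frac{\ell^2}2-(3-\ell)\left(1+y+\frac{y^2}3\right),\\
(2\ell+3)\left(\ell+\frac{3-6\theta+\theta^2}2\right)&=\frac12(2\ell+3-3\theta)^2-(3-\ell)\theta^2 .\end{aligned}$$

Add $q$ times the second identity to the first and drop the two squares. Because $f=e^\ell$, this leaves

$$(2\ell+3)\Delta\ \ge\ h(\ell):=3+2\ell+\frac{\ell^2}2-(3-\ell)e^\ell .$$

Now $h(0)=h'(0)=0$, and $h''(\ell)=1-(1-\ell)e^\ell\ge0$ because $1-\ell\le e^{-\ell}$. Thus $h\ge0$ on $\mathbb R$, and so $\Delta\ge0$. $\square$
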